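# Recoverable Robust Knapsacks: Strong Formulations and an Approximation Scheme for Γ-Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the knapsack problem in which up to $\Gamma$ of the $n$ item weights may deviate and up to $k$ packed items may be discarded afterwards. Büsing, Koster and Kutschka modelled it as an integer linear program of quadratic size. The linear relaxation of their model can overestimate the optimum by a factor $n/2$. We give an exact formulation of quadratic size with integrality gap at most 3 and, for every $0<\varepsilon\le 1/2$, one of size $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ with gap at most $1+\varepsilon$. Both bounds hold for all $k$, $\Gamma$ and nonnegative profits, and the second yields a deterministic polynomial-time approximation scheme. Already for $k=1$, the problem is strongly NP-hard, and profit-independent formulations with gap $1+\varepsilon$ cannot have size polynomial in $n$ and $1/\varepsilon$. Under the Exponential Time Hypothesis, the exponent of the scheme is optimal up to a factor $O(\log(1/\varepsilon))$.

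## 1 Introduction

A network operator has to admit users to an antenna before their bitrates are known. Reserving the peak rate for everyone wastes capacity, since only some users peak together and a few can be handed over to another antenna. Bounding the first number by $\Gamma$ and the second by $k$ leads to the *recoverable robust knapsack problem* (rrKP) with Γ-scenarios of Büsing, Koster and Kutschka [8].

Their main result is an integer linear programming (ILP) formulation with $O(n^2)$ variables and constraints. It carries no guarantee for the bound given by its linear relaxation, and they propose the polyhedral structure of the problem for further study.

In this paper, we strengthen their result to compact formulations with such a guarantee. Section 2 reviews earlier work and shows that the model of [8] can have integrality gap at least $n/2$. Section 3 lowers the gap to 3 at quadratic size. Section 4 contains the main result: for every fixed $\varepsilon>0$, gap $1+\varepsilon$ is attained at polynomial size, and rrKP has a polynomial-time approximation scheme (PTAS). Here $k$ and $\Gamma$ are part of the input, and profits are nonnegative. Section 5 proves the lower bounds, and Section 6 names the remaining questions.

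## 2 Recoverable Robust Knapsack Problem

For the classical knapsack problem, Bienstock [5] used disjunctions over a few guessed items to obtain polynomial-size relaxations with gap $1+\varepsilon$ for fixed $\varepsilon$. Pritchard [15] extended this to a fixed number of constraints. With Γ-scenarios but no recovery, the method of Bertsimas and Sim [4] reduces the problem to $n+1$ classical knapsacks. This case therefore has a pseudo-polynomial algorithm (see also [13]) and an FPTAS.

Recovery was studied for discrete scenarios in [9] and for Γ-scenarios in [8]. For the latter problem, Büsing, Goderbauer, Koster and Kutschka [7] compare several formulations and exact algorithms. Recently, Beck, Büsing and Ljubić [3] developed such reformulations for general 0-1 problems with uncertain costs. To our knowledge, neither a compact formulation with bounded gap, nor an approximation scheme, nor strong NP-hardness has been published for rrKP with Γ-scenarios.

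**Definition 1 (rrKP [8]).** Let $N$ be a set of $n\ge2$ items with profits $p_i$, nominal weights $a_i$, deviations $d_i$ and peak weights $b_i=a_i+d_i$. Let $c$ be a capacity and $k,\Gamma\le n$. All data are nonnegative integers. A *scenario* assigns weights $w_i\in[a_i,b_i]$, of which at most $\Gamma$ exceed their nominal value. A set $X\subseteq N$ is *feasible* if for each scenario there is $R\subseteq X$ with $|R|\le k$ and $w(X\setminus R)\le c$. The task is to find a feasible set of maximum profit $\mathrm{OPT}(p)$.

We assume $\Gamma\ge1$, since $\Gamma=0$ can be modelled by $d=0$. We write $s^+=\max\{s,0\}$ and denote the incidence vector of $X$ by $\chi^X$.

A *formulation* is a linear system in $x\in[0,1]^N$ and further continuous variables such that a binary $x$ extends to a solution exactly if it represents a feasible set. It must not depend on $p$. Its *size* is the number of variables and constraints. It has *gap* at most $\rho$ if, for every $p\ge0$, the maximum of $p\cdot x$ over the linear system is at most $\rho\,\mathrm{OPT}(p)$.

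We use the following construction of Balas [1]. Suppose that finitely many polytopes in $[0,1]^N$ are given by linear systems, which include the bounds on $x$ and may use auxiliary variables. Then the convex hull of their union has such a description of size linear in the total size. One multiplies the right-hand sides of the systems by nonnegative variables that sum to one, and adds up the copies of $x$.

Next, we restate the characterization from [8]. Let $U=\{0\}\cup\{a_i,b_i: i\in N\}$. For $u,z\ge0$ define

$$\delta_i(u)=\min\{d_i,(u-a_i)^+\},\qquad g_i(u,z)=\min\{a_i,u\}+(\delta_i(u)-z)^+,$$

$$G_X(u,z)=\sum_{i\in X}g_i(u,z)+\Gamma z-ku .$$

Let $\xi_X(u)$ be the $\Gamma$-th largest of the values $\delta_i(u)$, $i\in X$, or $0$ if $|X|<\Gamma$. Put $t_X(u)=u-\xi_X(u)$. Each $\delta_i$ is nondecreasing, 1-Lipschitz and zero at $0$, hence so are $\xi_X$ and $t_X$.

**Lemma 1 (after [8]).** *The following are equivalent:*

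1. *$X$ is feasible.*
2. *$G_X(u,\xi_X(u))\le c$ for all real $u\ge0$.*
3. *For every $u\in U$ there is $z\ge0$ with $G_X(u,z)\le c$.*

*Proof.* For weights $w$, $u\ge0$ and $R\subseteq X$ with $|R|\le k$, we have
$$\sum_{i\in X}\min\{w_i,u\}-ku\le w(X\setminus R).$$
Equality holds if $R$ consists of the $k$ heaviest items and $u$ is the next weight. If $|X|\le k$, take $R=X$ and $u=0$. So the weight left by an optimal recovery is the maximum of the left-hand side over $u$.

This weight is monotone in $w$. Hence, here and below, it suffices to consider scenarios in which every deviating item has its peak weight. For these scenarios, the maximum is attained in $U$.

For fixed $u$, the worst scenario adds the $\Gamma$ largest values $\delta_i(u)$, $i\in X$, to $\sum_{i\in X}\min\{a_i,u\}-ku$. Their sum is at most $\Gamma z+\sum_{i\in X}(\delta_i(u)-z)^+$ for every $z\ge 0$, with equality at $z=\xi_X(u)$. ∎

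The third condition gives the formulation of [8]:

$$\begin{aligned}
\sum_{i\in N}\min\{a_i,u\}\,x_i+\Gamma z^u+\sum_{i\in N}\theta_i^u&\le c+ku &&\forall u\in U,\\
\delta_i(u)\,x_i\le z^u+\theta_i^u,\qquad z^u,\theta_i^u&\ge0,\qquad 0\le x_i\le 1 &&\forall i\in N,\ u\in U.
\end{aligned}\tag{1}$$

*Example 1.* Let $a_i=p_i=1$, $d_i=c=n$, $k=1$ and $\Gamma=2$. Two deviating items leave weight $n+1$ after recovery, so $\mathrm{OPT}(p)=1$. However, $x_i=1/2$, $\theta=0$, $z^0=z^1=0$ and $z^{n+1}=n/2$ solve (1). The gap of (1) is thus at least $n/2$.

Finally, we record an identity. For $0\le z\le u$ and $t=u-z$,

$$g_i(u,z)=(\min\{a_i,u\}-t)^++\min\bigl\{t,\max\{a_i,b_i-z\}\bigr\}.\tag{2}$$

Indeed, both sides equal $\min\{a_i,u\}$ if $a_i\ge t$, and both equal $\min\{t,a_i+(d_i-z)^+\}$ otherwise.

## 3 A Quadratic ILP Formulation with Gap 3

In this section we show that, up to $k$ items, every feasible set solves one of $n+1$ classical knapsack problems. Let $\Gamma'=(\Gamma-k)^+$ and $w_i^z=a_i+(d_i-z)^+$. For $z\in\{0,d_1,\dots,d_n\}$ with $\Gamma'z\le c$, let $\mathrm{KP}_z$ be the knapsack problem with weights $w^z$ and capacity $c-\Gamma'z$. These are the subproblems of [4] for the budget $\Gamma'$.

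**Lemma 2.** *Every solution of a problem $\mathrm{KP}_z$ is feasible for rrKP. Conversely, every feasible set $X$ has a subset $R$ with $|R|\le k$ such that $X\setminus R$ is a solution of some $\mathrm{KP}_z$.*

*Proof.* Given a solution of $\mathrm{KP}_z$ and a scenario, remove as many deviating items as allowed. At most $\Gamma'$ of them remain. Since $a_i\le w_i^z$ and $b_i\le w_i^z+z$, the remaining weight is at most $c$.

Now let $X$ be feasible. If $|X|\le k$, take $R=X$ and $z=0$. If $\Gamma\le k$, take the recovery of the nominal scenario and $z=\max_i d_i$.

Otherwise, let $\varphi(u)$ be the $(k+1)$-th largest of the values $w_i^{\xi_X(u)}$, $i\in X$. This function is continuous, nonnegative and bounded, whereas $t_X(0)=0$ and $t_X(u)\to\infty$. Hence $t_X(u)=\varphi(u)$ for some $u$. Put $z=\xi_X(u)$, and let $R$ consist of the $k$ items of $X$ with largest $w_i^z$. By Lemma 1 and (2),

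$$c\ge G_X(u,z)\ge k\,t_X(u)+w^z(X\setminus R)+\Gamma z-ku=w^z(X\setminus R)+\Gamma'z .$$

For this fixed $R$, the right-hand side is piecewise linear in $z\ge0$ and attains its minimum in $\{0,d_1,\dots,d_n\}$. ∎

Let $P_z\subseteq[0,1]^N$ be the linear relaxation of $\mathrm{KP}_z$, with $x_i=0$ imposed whenever $w_i^z>c-\Gamma'z$. We add to (1) the constraints

$$x=x'+x'',\qquad x'\in[0,1]^N,\quad \sum_{i\in N}x_i'\le k,\qquad x''\in\operatorname{conv}\bigcup_z P_z.\tag{3}$$

**Theorem 1.** *The system (1), (3) is a formulation of rrKP with size $O(n^2)$ and gap at most 3.*

*Proof.* By Lemma 2, every feasible set satisfies (3). The size bound follows from Balas' construction.

Sets of at most $k$ items are feasible, so $p\cdot x'\le\mathrm{OPT}(p)$. A vertex of $P_z$ has at most one fractional coordinate. The items of value 1 form a solution of $\mathrm{KP}_z$, and so does the fractional item alone. Hence $p\cdot x''\le2\,\mathrm{OPT}(p)$ by Lemma 2. ∎

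## 4 A Compact ILP Formulation with Gap 1 + ε

We follow the disjunctive approach of [5, 15], which meets two obstacles here. Lemma 1 requires a separate choice of $z$ for each of up to $2n+1$ values of $u$. Even with these choices fixed, up to $2n+1$ knapsack constraints remain. We first show that polynomially many choices suffice, and then that the resulting constraints can be rounded together.

Fix an integer $q\ge3$ and put

$$J=6+2\lceil 2q\log_2(q+1)\rceil,\qquad \lambda=1+\lceil6\log_2(40q^3)\rceil,\qquad L=q\lambda .$$

Let $C=U\cup\{\delta_i(u),\,u-\delta_i(u): i\in N,\ u\in U\}$.

**Definition 2.** A *staircase* is a function $\pi$ on $U$ with two properties:

- $\pi(u)$ and $u-\pi(u)$ are nonnegative and nondecreasing.
- $U$ splits into at most $J$ intervals, on each of which $\pi(u)$ or $u-\pi(u)$ is a constant from $C$.

Since $|C|=O(n^2)$, there are $n^{O(J)}$ staircases, and they can be enumerated. For a staircase $\pi$ let

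$$K_\pi=\Bigl\{x\in[0,1]^N:\ \sum_{i\in N}g_i(u,\pi(u))\,x_i\le c+ku-\Gamma\pi(u)\quad\forall u\in U\Bigr\}.$$

By Lemma 1, the binary points of $K_\pi$ represent feasible sets. The next lemma is an approximate converse.

**Lemma 3.** *For every feasible $X$ and real $p\ge0$ there are $X'\subseteq X$ and a staircase $\pi$ with $\chi^{X'}\in K_\pi$ and $p(X')\ge(1-2/q)\,p(X)$.*

*Proof.* Write $\xi=\xi_X$ and $t=t_X$. All items in this proof belong to $X$. For $z>0$,

$$\delta_i(u)\ge z\iff d_i\ge z\ \text{ and }\ a_i\le u-z.\tag{4}$$

Moreover, $G_X(u,\cdot)$ is continuous and piecewise linear. Away from its breakpoints, its slope at $z$ is

$$\Gamma-|\{i:\delta_i(u)\ge z\}|.\tag{5}$$

*Step 1: partitioning $U$.* Let $m_0=\lfloor\Gamma/(q+1)\rfloor$. The points $u\in U$ with $|\{i:a_i\ge t(u)\}|\le m_0$ form a final interval of $U$, possibly empty. We call it the *last class*.

The function $\nu(u)=|\{i:a_i>t(u)\}|$ is nonincreasing. Put $m_1=m_0+1$ and $m_{j+1}=m_j+\lfloor m_j/q\rfloor+1$ for $j\geq 1$. We split the rest of $U$ into intervals, the *ordinary classes*, defined by

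- $\nu(u)\ge q\Gamma$;
- $m_j\le\nu(u)<\min\{m_{j+1},q\Gamma\}$, one class for each $j\ge1$;
- $\nu(u)\le m_0$.

Empty classes are ignored. We have $m_j\ge(1+1/q)^{j-1}\Gamma/(q+1)$ and $(1+1/q)^q\ge2$. Thus $m_j<q\Gamma$ implies $j\le\lceil2q\log_2(q+1)\rceil$, and there are at most $J/2$ classes in total.

Denote the smallest and largest point of a class by $u^-$ and $u^+$. Every point $u$ of an ordinary class satisfies

$$\min\{\Gamma,\ \nu(u^-)-\nu(u^+)\}\le\lfloor\nu(u)/q\rfloor.\tag{6}$$

For the first two types this follows from the definition. In the third type, at most $m_0$ items have $a_i>t(u)$, and more than $m_0$ have $a_i\ge t(u)$. So $t(u)$ is the $(m_0+1)$-th largest nominal weight, and $\nu$ is constant on the class.

Define

$$\pi(u)=\begin{cases}\min\{u-t(u^-),\ \xi(u^+)\}&\text{in an ordinary class,}\\ \xi(u^-)&\text{in the last class.}\end{cases}$$

Within each class, $\pi(u)$ and $u-\pi(u)$ are nonnegative and nondecreasing. The function $\pi$ agrees with $\xi$ at both ends of each ordinary class and at the first point of the last class. Hence monotonicity also holds across classes. Each class contributes at most two intervals, with constants from $C$. So $\pi$ is a staircase.

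*Step 2: ordinary classes.* Here $\xi(u)\le\pi(u)\le u$. Consider $z$ with $\xi(u)<z\le\pi(u)$. Then $\xi(u^+)\ge z>0$, so by (4) at least $\Gamma$ items satisfy $d_i\ge\xi(u^+)\ge z$ and $a_i\le t(u^+)$. All but at most $\nu(u^-)-\nu(u^+)$ of them satisfy $a_i\le t(u^-)\le u-z$, and therefore $\delta_i(u)\ge z$.

By (6), the slope (5) is thus at most $\lfloor\nu(u)/q\rfloor$. Since $\pi(u)-\xi(u)\le t(u)$, Lemma 1 gives

$$G_X(u,\pi(u))\le c+\lfloor\nu(u)/q\rfloor\,t(u).$$

Sort $X$ by nonincreasing nominal weight and cut it into consecutive blocks of $q$ items. Let $Z_1$ contain a least profitable item of each complete block. Then $p(Z_1)\le p(X)/q$. At least $\lfloor\nu(u)/q\rfloor$ items of $Z_1$ have $a_i>t(u)$, and each of them has $g_i(u,\pi(u))\ge\min\{a_i,u\}\ge t(u)$. Hence $G_{X\setminus Z_1}(u,\pi(u))\le c$ in all ordinary classes.

*Step 3: the last class.* If this class is empty or $\xi(u^+)=0$, then $\pi=\xi$ on it, and we put $Z_2=\emptyset$.

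Otherwise, consider $z$ with $\xi(u^-)<z\le\xi(u)$. An item with $\delta_i(u)\ge z$ and $a_i<t(u^-)$ has $\delta_i(u^-)>\xi(u^-)$, so there are fewer than $\Gamma$ such items. At most $m_0$ items have $a_i\ge t(u^-)$. The slope (5) is therefore at least $-m_0$, and

$$G_X(u,\pi(u))\le c+m_0\,(\xi(u)-\pi(u)).$$

At least $\Gamma$ items have $d_i\ge\xi(u^+)$, and at least $\Gamma-m_0\ge qm_0$ of these also have $a_i<t(u^-)$. Let $Z_2$ consist of the $m_0$ least profitable items with both properties. Then $p(Z_2)\le p(X)/q$.

For $i\in Z_2$ and $u$ in the last class, we have $d_i\ge\xi(u)$ and $u-a_i>u-t(u)=\xi(u)$. Thus $g_i(u,\pi(u))\ge\xi(u)-\pi(u)$. It follows that $G_{X\setminus Z_2}(u,\pi(u))\le c$ in the last class.

As all $g_i$ are nonnegative, $X'=X\setminus(Z_1\cup Z_2)$ has the required properties. ∎

We turn to rounding. A *chain* is a finite set of vectors that is totally ordered by componentwise comparison. The second phase of the next proof is the halving argument of Bohus [6] and of Eisenbrand, Pálvölgyi and Rothvoß [10], which bounds the discrepancy of monotone matrices by a logarithm of the dimension. The first phase makes the additive error independent of the dimension.

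**Lemma 4.** *Given three chains in $[0,1]^F$, a point $x\in[0,1]^F$ and profits $p$, all rational, one can compute $y\in\{0,1\}^F$ with $p\cdot y\ge p\cdot x$ and*

$$r\cdot y\le(1+1/q)^2\,r\cdot x+\lambda\qquad\text{for every member $r$ of the chains.}$$

*The running time is polynomial in $q$ and the input length.*

*Proof.* We start with $y=x$. A *move preserving* a set $\mathcal R$ of vectors replaces $y$ by a $p$-maximal vertex of

$$\{y'\in[0,1]^F:\ y_i'=y_i\text{ if }y_i\in\{0,1\},\quad r\cdot y'=r\cdot y\ \ \forall r\in\mathcal R\}.$$

A move does not decrease the profit and leaves at most $|\mathcal R|$ fractional coordinates.

*Phase 1.* Let $\mu_j=(1+1/q)^j$ and $j_0=6q^3+2$. Let $j_1\ge j_0$ be minimal with $\mu_{j_1}\ge|F|$. For each chain and $0\le j\le j_1$, let $r^j$ be its largest member with $r^j\cdot x\le\mu_j$, if there is one. For $j=j_1,j_1-1,\dots,j_0$, make a move preserving $r^0,\dots,r^j$ of all three chains.

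After move $j$, we still have $r^j\cdot y\le\mu_j$, and at most $3(j+1)$ coordinates can change later. For $j\ge j_0$,
$$\mu_j\ge \frac{j(j-1)}{2q^2}\ge3q(j+1).$$
So the final vector satisfies $r^j\cdot y\le(1+1/q)\mu_j$ for $j>j_0$. At the end of this phase, $r^j\cdot y\le\mu_j$ holds for all $j\le j_0$, and at most $3(j_0+1)\le20q^3$ coordinates are fractional.

*Phase 2.* Let $E$ be the set of fractional coordinates. Group the members of each chain by the value $\lfloor\frac16\sum_{i\in E}r_i\rfloor$. Choose a representative from each group of positive value, and represent the group of value zero by the zero vector. There are at most $3|E|/6$ nonzero representatives, so a move preserving them at least halves $|E|$.

A member $r$ is comparable with its representative, so their $\ell_1$-distance on $E$ is at most 6. The move therefore changes $r\cdot y$ by at most 6. After at most $\log_2(40q^3)$ such rounds, $y$ is binary. Then $r^j\cdot y\le\mu_j+\lambda-1$ for $j\le j_0$.

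Finally, let $r$ be any member and $j$ minimal with $r\cdot x\le\mu_j$. Then $r\le r^j$ and $\mu_j\le\max\{1,(1+1/q)\,r\cdot x\}$. The claim follows from the bounds on $r^j\cdot y$. ∎

The additive error is absorbed by a few guessed items. For disjoint $A,B\subseteq N$ with $|A|=|B|=L$, put

$$\alpha=\min_{i\in A}a_i,\qquad\beta=\min_{i\in B}b_i,\qquad F=\{i\in N\setminus(A\cup B):a_i\le\alpha,\ b_i\le\beta\},$$

$$P(\pi,A,B)=\{x\in K_\pi:\ x_i=1\text{ on }A\cup B,\quad x_i=0\text{ outside }A\cup B\cup F\}.$$

**Lemma 5.** *Given rational $p\ge 0$ and $x\in P(\pi,A,B)$, one can compute a feasible set $Y$ with $p(Y)\ge(1+1/q)^{-2}\,p\cdot x$ in time polynomial in $q$ and the input length.*

*Proof.* We use three chains in $[0,1]^F$. The first two consist of the incidence vectors $e^s$ of $\{i\in F:a_i>s\}$ and $f^s$ of $\{i\in F:d_i>s\}$, for $s\ge0$. The third consists of the vectors $h^u$ with

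$$h_i^u=\min\Bigl\{1,\ \frac{\max\{a_i,\,b_i-\pi(u)\}}{u-\pi(u)}\Bigr\},\qquad u\in U,\ \pi(u)<u .$$

This is a chain, because the numerator is nonnegative and nonincreasing in $u$, while the denominator is nondecreasing. Lemma 4, applied to the restriction $x_F$ scaled by $(1+1/q)^{-2}$, yields $y\in\{0,1\}^F$ with

$$p\cdot y\ge(1+1/q)^{-2}\,p\cdot x_F,\qquad r\cdot y\le r\cdot x_F+\lambda\quad\text{for all members }r.\tag{7}$$

Fix $u\in U$, and write $z=\pi(u)$, $t=u-z$, $g_i=g_i(u,z)$ and

$$\rho=\min\{\alpha,u\}+(\min\{t,\beta-z\})^+.$$

We claim that $g_F=(g_i)_{i\in F}$ is a nonnegative combination of members whose coefficients sum to at most $\rho$.

*Case $t\le\max\{\alpha,\beta-z\}$.* Let $\tau=\max\{t,\min\{\alpha,u\}\}$. By (2) and $a_i\le\alpha$,
$$g_F=\int_t^{\tau}e^s\,ds+t\,h^u,$$
where the last term is omitted if $t=0$. The coefficients sum to $\tau$. If $t\le\alpha$, then $\tau=\min\{\alpha,u\}\le\rho$. Otherwise $\tau=t\le\beta-z$, and again $\tau\le\rho$.

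*Case $t>\max\{\alpha,\beta-z\}$.* Now (2) gives $g_i=a_i+(d_i-z)^+$ on $F$. Since $d_i\le b_i\le\beta$,
$$g_F=\int_0^\alpha e^s\,ds+\int_z^{\max\{z,\beta\}}f^s\,ds .$$
The coefficients sum to $\alpha+(\beta-z)^+=\rho$.

This proves the claim, and (7) implies

$$g_F\cdot y\le g_F\cdot x_F+\lambda\rho.\tag{8}$$

Obtain $Y$ from $A\cup B\cup\{i\in F:y_i=1\}$ by deleting the $\lambda$ least profitable items of $A$ and the $\lambda$ least profitable items of $B$. Items of $A$ have $g_i\ge\min\{\alpha,u\}$. By (2), items of $B$ have $g_i\ge(\min\{t,\beta-z\})^+$. The deletion thus saves at least $\lambda\rho$, which cancels the error in (8).

As $Y$ does not depend on $u$, we get $\chi^Y\in K_\pi$, so $Y$ is feasible. Finally, $Y$ keeps at least a fraction $1-1/q\ge(1+1/q)^{-2}$ of $p(A\cup B)$. Together with (7), this gives the profit bound. ∎

Let $Q$ be the convex hull of all polytopes $P(\pi,A,B)$ and of all points $\chi^X$ with $X$ feasible and $|X|<2L$. We add to (1) the constraints

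$$(1-2/q)\,x\le\bar x,\qquad\bar x\in Q.\tag{9}$$

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $q=\lceil5/\varepsilon\rceil+2$. For all $k$ and $\Gamma$, the system (1), (9) is a formulation of rrKP with size $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ and gap at most $1+\varepsilon$. The formulation, and a feasible set of profit at least $\mathrm{OPT}(p)/(1+\varepsilon)$, can be computed deterministically in time $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}\,|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the encoding length of the instance.*

*Proof.* The polytope $Q$ is spanned by $n^{O(J+L)}=n^{O(q\log q)}$ polytopes and points, each described by $O(n)$ constraints. Feasibility of the small sets is tested by Lemma 1. Balas' construction gives the bounds on size and construction time.

We show that (9) is valid. Let $X$ be feasible and $p\ge0$, and take $X'$ and $\pi$ from Lemma 3. If $|X'|<2L$, then $\chi^{X'}\in Q$. Otherwise, let $A$ consist of the $L$ items of $X'$ with largest $a_i$, and $B$ of the $L$ items of $X'\setminus A$ with largest $b_i$. Then $\chi^{X'}\in P(\pi,A,B)\subseteq Q$. In both cases,

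$$\max_{\bar x\in Q}p\cdot\bar x\ge(1-2/q)\,p(X).$$

This holds for every $p\ge0$, so no hyperplane separates $(1-2/q)\chi^X$ from $Q-\mathbb R^N_{\ge0}$. Hence $\chi^X$ satisfies (9) for some $\bar x$. Since (1) excludes all infeasible sets, (1), (9) is a formulation.

Given $p$, maximize over each of the polytopes and points spanning $Q$. Round the best solution by Lemma 5, unless it is one of the points $\chi^X$. The resulting feasible set $Y$ satisfies, for every solution $x$ of the linear system,

$$p\cdot x\le\frac{\max_{\bar x\in Q}p\cdot\bar x}{1-2/q}\le\frac{(q+1)^2}{q(q-2)}\,p(Y)\le\Bigl(1+\frac5{q-2}\Bigr)p(Y)\le(1+\varepsilon)\,p(Y).$$

This proves both the gap and the approximation guarantee. ∎

## 5 Lower Bounds

In this section we show that, unlike for $k=0$, the dependence on $1/\varepsilon$ cannot be made polynomial. All instances have $k=1$. The notation of Section 4 is no longer used.

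Consider a graph with vertices $1,\dots,W$ and edges $e_1,\dots,e_R$, where $R\ge1$, and an integer $1\le\kappa\le W$. We create $m=(R+1)W+1$ *positions*. For $1\le r\le R$ and $1\le v\le W$, position $rW+v$ lies in *row* $r$ and *column* $v$. Each such position $j$ carries two items $(j,0)$ and $(j,1)$. The positions $j\le W$ and $j=m$ carry only $(j,0)$.

For $W<j\le m$, the *window* $I_j$ is $\{j-W,\dots,j-1\}$. It is *inner* if $j>2W$. We define:

- $\omega_j\le W$ is the number of inner windows containing $j$;
- $\beta_j=6$ if $j=rW+v$ with $v\in e_r$, and $\beta_j=5$ otherwise;
- $\gamma_j=5\kappa+1$ if $j\equiv1\pmod W$, and $\gamma_j=5\kappa+4$ otherwise.

Let $K=m^2$, $M=m(5\kappa+4)+1$ and $P=Wm+1$. Item $(j,s)$ has nominal weight, deviation and profit

$$a_j=WM(K+j)+\gamma_j,\qquad d_{j,s}=a_m+Mj+s\beta_j,\qquad p_{j,s}=P(K+j)+s\omega_j .$$

We set $k=1$, $\Gamma=W+1$ and

$$c=\sum_{j=1}^m a_j+Wa_m-WMK-\frac{MW(W+1)}2,\qquad T=P\sum_{j=1}^m(K+j)+\kappa(m-2W).$$

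For a vertex set $V$, let $X_V$ contain one item per position: $(j,1)$ if $j$ lies in a column from $V$, and $(j,0)$ otherwise.

**Lemma 6.** *Every feasible set has profit at most $T$. The feasible sets of profit $T$ are exactly the sets $X_V$ with $V$ independent and $|V|=\kappa$.*

*Proof.* List a nonempty set $X$ lexicographically as $(j_1,s_1),\dots,(j_\ell,s_\ell)$. Deviations and peak weights increase in this order, and every peak weight exceeds all nominal weights. Hence an optimal recovery removes the last deviating item. In the worst case, the up to $W$ items directly before it deviate as well. So $X$ is feasible if and only if

$$a(X)-a_{j_h}+\sum_{i=\max\{1,h-W\}}^{h-1}d_{j_i,s_i}\le c\qquad(1\le h\le\ell).\tag{10}$$

Suppose first that $X$ has exactly one item per position. The conditions for $h\le W$ follow from the one for $h=W+1$, since every deviation is at least $a_m$. The others simplify to

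$$\sum_{i\in I_h}s_i\beta_i\le\gamma_h\qquad(W<h\le m).\tag{11}$$

Let $V$ be independent with $|V|=\kappa$, and consider $X_V$. Every window contains at most $\kappa$ positions with $s_i=1$, and every inner window contains exactly $\kappa$. A window meets at most two rows, so the left-hand side of (11) is at most $5\kappa+4$. For $h\equiv1\pmod W$, the window is a row or $\{1,\dots,W\}$, and the left-hand side is at most $5\kappa+1$. Thus $X_V$ is feasible and has profit $T$.

Conversely, let $X$ be feasible with $p(X)\ge T$, and put
$$\Delta=\sum_{h=1}^\ell(K+j_h)-\sum_{j=1}^m(K+j).$$
Since $\sum_j\omega_j<P$, we have $\Delta\ge0$. Since $(m-1)(K+m)<mK$, this forces $\ell\ge m$. For $W<h\le\ell$, we insert the data into (10) and drop nonnegative terms on the left. This gives

$$M\Bigl(W\Delta+\sum_{i=h-W}^{h-1}(j_i-i)-W(j_h-h)\Bigr)\le\sum_{j=1}^m\gamma_j<M .$$

The integer in brackets is therefore at most zero. The first $W$ positions carry one item each, so $j_i\ge i$ for $i\le W$. Induction now gives $j_h-h\ge\Delta$ for all $h>W$. From $j_\ell\le m\le\ell$ we obtain $\ell=m$ and $\Delta=0$. Then $\sum_h(j_h-h)=0$, so $j_h=h$ for all $h$, and (11) applies.

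By (11), every window contains at most $\kappa$ positions with $s_i=1$. Summing over the $m-2W$ inner windows gives $\sum_j s_j\omega_j\le\kappa(m-2W)$. So $p(X)=T$, and every inner window contains exactly $\kappa$ such positions.

Comparing $I_j$ with $I_{j+1}$ yields $s_j=s_{j-W}$ for $2W<j<m$. Hence $X=X_V$ for a set $V$ of $\kappa$ vertices. For row $r$, condition (11) reads $5\kappa+|V\cap e_r|\le5\kappa+1$. So $V$ is independent. ∎

We combine this with a theorem of Bazzi, Fiorini, Pokutta and Svensson [2, Theorem 1.1(ii)]. For infinitely many $W$, there is a graph on $W$ vertices for which every LP relaxation of the independent set problem with $W^{o(\log W/\log\log W)}$ inequalities has gap $\omega(1)$. Here auxiliary variables are allowed, and the gap is taken over all nonnegative vertex weights.

**Theorem 3.** *The rrKP with $k=1$ is strongly NP-hard. Moreover, without any complexity assumption, it has no family of formulations with gap at most $1+\varepsilon$ and size polynomial in $n$ and $1/\varepsilon$.*

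*Proof.* All numbers in the construction are polynomial in the size of the graph. So Lemma 6 proves the first claim by reduction from Independent Set.

Suppose that such formulations exist, and take any graph with at least one edge. For each $\kappa\ge1$ that is the size of an independent set, take the formulation of the above instance with $\varepsilon=1/(W(T+1))$. Add the equation $p\cdot x=T$, and project onto the variables $y_v=x_{(W+v,1)}$. By Lemma 6, the resulting polytope $S_\kappa$ contains $\chi^V$ for all independent sets $V$ of size $\kappa$.

Let $w\ge0$ be vertex weights with $\max_v w_v=1$, and let $w^*\in[1,W]$ be the maximum weight of an independent set. Consider the objective $p\cdot x+w\cdot y/W$. Its second term is at most 1, so by Lemma 6 its value on feasible sets is at most $T+w^*/W$. The gap bound implies, for $y\in S_\kappa$,
$$w\cdot y\le w^*+\varepsilon W(T+1)\le2w^*.$$
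By Balas' construction, $\operatorname{conv}(\{0\}\cup\bigcup_\kappa S_\kappa)$ is then a polynomial-size relaxation of the independent set problem with gap at most 2. This contradicts [2]. ∎

Our last bound uses the Exponential Time Hypothesis (ETH). By the sparsification lemma [11] and the textbook reduction from 3-SAT, ETH implies that for some $\eta>0$, Subset Sum with $s$ numbers of $O(s)$ bits cannot be solved in time $O(2^{\eta s})$. We list partial sums as Pătraşcu and Williams [14] do. We then express an equation by two opposite constraints, as Kulik and Shachnai [12] do for the two-dimensional knapsack problem.

**Theorem 4.** *Assume ETH. For no function $f$ can the optimal value of rrKP be approximated within a factor $1+\varepsilon$ in time $f(\varepsilon)\,|\mathcal I|^{o(1/\varepsilon)}$, even if $k=1$ and all profits are 1 or 2. In particular, formulations with gap at most $1+\varepsilon$ cannot be constructed in this time.*

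*Proof.* Fix $\kappa$. Split the $s$ numbers of a Subset Sum instance into $\kappa$ blocks of nearly equal size, and list the subset sums of each block. Let $D$ be one more than the target plus $\kappa$ times the sum of all numbers. Add $D(\kappa+1)^j$ to each entry of list $j$, and add $D\sum_{j=1}^\kappa(\kappa+1)^j$ to the target. Any $\kappa$ entries that sum to the new target come from different lists.

Multiply every entry by $\kappa$ and subtract the new target from it. We obtain at most $\kappa2^{\lceil s/\kappa\rceil}$ integers $\sigma_i$. The instance is solvable if and only if $\sigma(I)=0$ for some index set $I$ with $|I|=\kappa$.

Put $S=\max\{1,\max_i|\sigma_i|\}$, $H=2\kappa S$ and $K=(2\kappa+2)(S+H)$. Let $k=1$, $\Gamma=\kappa+1$ and $c=(2\kappa+1)(K+H)$, and create the following items.

| Items | Nominal weight | Deviation | Profit |
|---|---|---|---|
| one for each $\sigma_i$ | $K+\sigma_i$ | $H-2\sigma_i$ | 1 |
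| one light item | $K$ | $H+S$ | 2 |
| $\kappa+1$ heavy items | $K+H$ | $H+2S$ | 2 |

Since $(2\kappa+2)(K-S)>c$, a feasible set has at most $2\kappa+2$ items. Its profit is thus at most $3\kappa+4$. Equality requires the light item, all heavy items and a set $I$ of $\kappa$ further items. Such a set $X$ has $a(X)=(2\kappa+2)K+(\kappa+1)H+\sigma(I)$.

If a heavy item deviates, an optimal recovery removes such an item. Heavy items have the largest deviations, so in the worst case all of them deviate. The remaining weight is
$$a(X)-(K+H)+\kappa(H+2S)=c+\sigma(I).$$
If no heavy item deviates, then in the worst case the other $\kappa+1$ items do. The light item now has the largest weight, and removing it leaves
$$a(X)-K+\kappa H-2\sigma(I)=c-\sigma(I).$$
So $X$ is feasible if and only if $\sigma(I)=0$.

An approximation with $\varepsilon=1/(3\kappa+4)$ distinguishes the optimum $3\kappa+4$ from all smaller ones. For a sufficiently large constant $\kappa$, the stated running time would solve Subset Sum in time $O(2^{\eta s})$, a contradiction. The claim on formulations follows by solving their linear relaxations. ∎

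## 6 Concluding Remarks

We have shown that the compact model of [8] can be strengthened to gap 3 at quadratic size, and to gap $1+\varepsilon$ at polynomial size for fixed $\varepsilon$. The problem has a PTAS for arbitrary $k$ and $\Gamma$. Unless P = NP, a single recovery action already rules out both an FPTAS and a pseudo-polynomial algorithm.

A factor $\log(1/\varepsilon)$ remains between the exponents in Theorems 2 and 4, and we do not know the best gap attainable at quadratic size. The formulation of Theorem 2 is too large for direct use. We have not run computational experiments; the constraints (3) are the natural candidate to test within the algorithms of [7].
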